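# Binary-Continuous Fractional Programming Beyond Second-Order Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sum-of-ratios programs with $m$ binary and $m$ continuous variables under $r$ arbitrary linear constraints. Pham et al. (2022) approximate them by a mixed-integer convex program with $K$ pieces per continuous variable, more than $mK$ binary variables, and error $O(\epsilon+1/K)$. For smooth data, known piecewise linear techniques reach $O(1/K^2)$ with $\log_2K$ binary variables per continuous variable, and no mixed-integer convex model of the objective function does essentially better. We get past this limit by representing only candidate optima. For data with four derivatives, we give an explicit mixed-integer semidefinite program with $m\lceil\log_2K\rceil+3m+r$ binary variables and error $O(1/K^4)$. For analytic data and every fixed $s$, we give a mixed-integer linear program with error $O(1/K^s)$ and size polynomial in the input length and $\log K$. It has $(m+s)\log_2K$ binary variables, plus a polynomial number that is independent of $K$. Both programs return exactly feasible solutions, and both apply to facility location and to assortment and pricing under mixed logit demand.

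**Notation:** We write $[m]=\{1,\dots,m\}$. The symbol $|\cdot|$ is the maximum norm of a vector or the induced norm of a matrix, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. The closed unit polydisc of $\mathbb C^n$ is $\mathbb D^n$, and $\|E\|=\sup_{\mathbb D^n}|E|$. The Jacobian of $E$ is $\partial E$.

## 1 Introduction

We consider the problem

$$
f^*=\max_{(y,x)\in\mathcal Z}\left\{f(y,x)=\sum_{t\in[T]}\frac{G_t(y,x)}{H_t(y,x)}\right\},\tag{SoR}
$$

where $G_t=a_t+\sum_{i}y_ig_i^t(x_i)$, $H_t=b_t+\sum_iy_ih_i^t(x_i)$, and

$$
\mathcal Z=\{(y,x)\in\{0,1\}^m\times[0,1]^m:\ Ay+Bx\le C\}\neq\emptyset .
$$

The $r$ constraints have rational coefficients of any sign and are scaled so that $B$ is integral. General bounds $x_i\in[l_i,u_i]$ reduce to $[0,1]$ by an affine change of variables.

**Facility location, assortment and pricing.** Pham et al. (2022) use (SoR) to model these decisions under mixed logit demand. They cut each interval into $K$ pieces and approximate certain exponentials within $\epsilon$. Their main guarantee, Theorem 2 of that paper, bounds the optimality gap by $O(\epsilon+1/K)$ for Lipschitz data. Zhu et al. (2026) give stronger relaxations for pricing on a fixed grid, again with a unary encoding. Van de Geer and den Boer (2022) and Pham and Mai (2026) give approximation schemes for pricing a fixed assortment, when $T$ is bounded and price sensitivities do not depend on the segment.

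**Piecewise linear approximation and its limit.** Linear interpolation has error $O(1/K^2)$ on smooth functions, and a piece can be selected with $\lceil\log_2K\rceil$ binary variables (Vielma and Nemhauser, 2011; Beach et al., 2022). More smoothness does not help. The midpoint argument of Lubin et al. (2022) confines every mixed-integer convex approximation of the objective to essentially second order, as we recall in Section 2.5.

**Optimality conditions in global optimization.** A quadratic objective is linear in the primal and dual variables at a KKT point (Giannessi and Tomasin, 1973). This gives exact mixed-integer linear models of quadratic programs (Xia et al., 2020). Ahmadi and Zhang (2022) show that second-order points of an unconstrained cubic can be found by semidefinite programming. Our Lemma 1 combines these two ideas. In spatial branch and bound, Fowkes et al. (2013) use third-order bounds, and Dym (2020) uses bounds that need to be valid only on cells containing an optimum.

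**Singular equations.** Our second construction borrows from deflation, which treats a singular zero by adding derivatives as new equations (Leykin et al., 2006). It also borrows the repeated reparametrization of Yomdin (1987) and Gromov (1987). We need a version that works for approximate zeros, assumes no conditioning, and runs in time polynomial in the dimension.

**Our contributions.**

(i) **Fourth order with an explicit convex formulation.** Theorem 1 gives error $O(1/K^s)$ for data of smoothness $s\le4$. The case $s=1$ is the Lipschitz setting of Pham et al.

(ii) **Every order for analytic data.** Theorem 2 gives error $O(1/K^s)$ for any fixed $s$, with no assumption of uniqueness or nondegeneracy of the optimum.

(iii) **Applications.** Both theorems cover the two logit applications, with error constants independent of $m$ and of the utility intercepts. For facility location, the coefficient $m$ of $\log_2K$ in Theorem 2 can be replaced by $T$.

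| Formulation | Data | Binary variables | Error |
|---|---|---|---|
| Pham et al. (2022) | Lipschitz | more than $mK$ | $O(\epsilon+K^{-1})$ |
| Logarithmic piecewise linear | $C^2$ | at least $m\log_2K$ | $O(K^{-2})$ |
| Theorem 1 | $C^4$ | $m\lceil\log_2K\rceil+3m+r$ | $O(K^{-4})$ |
| Theorem 2 | analytic | $(m+s)\log_2K+\mathrm{poly}(\text{input})$ | $O(K^{-s})$ |

To our knowledge, these are the first polynomial-size mixed-integer convex approximations of (SoR) with order above two. The results concern accuracy and size, and we report no experiments.

**Paper Outline.** Section 2 develops the constructions and Section 3 states their guarantees. Section 4 treats the applications and Section 5 concludes. Appendix A contains the proofs.

## 2 Solution Method: Optimality Conditions and Deflation

Sections 2.1–2.3 use the following assumption, with $s\in\{1,2,3,4\}$.

**Assumption 1.**

(i) Each $H_t$ is positive on $\{0,1\}^m\times[0,1]^m$.

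(ii) Each $g_i^t$ and $h_i^t$ has a Lipschitz derivative of order $s-1$.

By compactness, there are constants $R_t,\beta_t$ such that, for all $(y,x)$ and $1\le j\le s$,

$$
|G_t|\le R_tH_t,\qquad \sum_iy_i|(g_i^t)^{(j)}(x_i)|\le R_t\beta_t^jH_t,\qquad \sum_iy_i|(h_i^t)^{(j)}(x_i)|\le\beta_t^jH_t.\tag{1}
$$

A derivative of order $s$ is read as zero where it does not exist.

### 2.1 Cubic Models on Cells

A vector $k\in\{0,\dots,K-1\}^m$ selects the cell with center $\xi_i=(k_i+\frac12)/K$ and side $1/K$. Put $w=x-\xi$. The feasible part of the cell is $\{w:Lw\le e\}$, where

$$
L=\begin{pmatrix}B\\ I\\ -I\end{pmatrix},\qquad e=\begin{pmatrix}C-Ay-B\xi\\ \mathbf 1/(2K)\\ \mathbf 1/(2K)\end{pmatrix}.
$$

There are $\nu=r+2m$ rows. Let $\bar L$ be the largest absolute entry of $L$. Write the Taylor polynomial of degree $s-1$ of $w\mapsto f(y,\xi+w)$ as

$$
p(w)=p_0+\langle p_1,w\rangle+\tfrac12\langle p_2,ww^\top\rangle+\tfrac16\langle p_3\cdot w,ww^\top\rangle .
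$$

Here $p_2$ and $p_3$ are symmetric, and $(p_3\cdot w)_{ij}=\sum_lp_{3,ijl}w_l$. We also write $(p_3:W)_i=\sum_{j,l}p_{3,ijl}W_{jl}$. The coefficients of $p$ and the vector $e$ depend on $(y,k)$.

### 2.2 Convexifying the Cubic Problem

Fix $(y,k)$. We introduce binary variables $o_j$, $j\in[\nu]$, to mark active rows. We also introduce multipliers $\pi\in\mathbb R^\nu$ and $Y\in\mathbb R^{\nu\times m}$, and a symmetric matrix $W$ that stands for $ww^\top$. With $L_j$ and $Y_j$ denoting rows, consider

$$
Lw\le e,\qquad \begin{pmatrix}1&w^\top\\ w&W\end{pmatrix}\succeq0,\tag{2}
$$

$$
p_1+p_2w+\tfrac12\,p_3:W=L^\top\pi,\tag{3}
$$

$$
p_2+p_3\cdot w+L^\top Y+Y^\top L\preceq0,\tag{4}
$$

$$
o_j(L_jw-e_j)=0,\quad o_j(L_jW-e_jw^\top)=0,\quad(1-o_j)\pi_j=0,\quad(1-o_j)Y_j=0.\tag{5}
$$

The objective is

$$
\theta=p_0+\tfrac23\langle p_1,w\rangle+\tfrac16\langle p_2,W\rangle+\tfrac13\langle\pi,e\rangle.
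$$

For fixed $o$, the constraints are convex and $\theta$ is linear. Nothing is lost by relaxing $W=ww^\top$.

**Lemma 1.** *Every solution of (2)–(5) satisfies $\theta\le p(w)$. Every maximizer $w$ of $p$ over $\{Lw\le e\}$ extends to a solution with $\theta=p(w)$ and $W=ww^\top$, in which the entries of $\pi$ and $Y$ are bounded in absolute value by*

$$
(m\bar L)^m\max\{\|\nabla p(w)\|_2,\|\nabla^2p(w)\|_2\}.
$$

### 2.3 Mixed-integer Convex Approximation

Let $\Omega\ge1$ exceed this bound for all $(y,k)$ and all $w$ in the cell. Interval arithmetic supplies such a number. Our first program lets $(y,k)$ vary:

$$
\boxed{\ \max_{y,k,o,w,W,\pi,Y}\ \theta\quad\text{s.t. (2)–(5)},\quad |W_{ij}|,\ |\pi_j|,\ |Y_{ji}|\le\Omega.\ }\tag{MICP}
$$

The dependence of the coefficients on $(y,k)$ can be linearized exactly.

**Proposition 1.** *(MICP) can be written with a linear objective, linear constraints, and two linear matrix inequalities of orders $m$ and $m+1$. This formulation has $m\lceil\log_2K\rceil+3m+r$ binary variables, and $K\cdot\mathrm{poly}(m,T,r)$ variables and constraints in total.*

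### 2.4 Higher Orders via Deflation

We know no analogue of Lemma 1 for quartics. To go further, we let the binary variables carry only part of the digits of a good solution, and let continuous variables compute the rest.

We first describe this computation as a deterministic algorithm that reads *advice bits*. The advice may depend on a point $z^*\in[-\frac12,\frac12]^n$ that the algorithm does not see. Each advice bit will become a binary variable.

A *system* is a map $E:\mathbb D^n\to\mathbb C^{n_E}$ with $\|E\|\le1$ that is holomorphic near $\mathbb D^n$ and real at real points. It is given by an oracle that evaluates it to any requested precision. Cauchy's estimates on complex lines give

$$
|\partial E(z)|\le4,\qquad|\partial E(z)-\partial E(\tilde z)|\le64|z-\tilde z|\qquad(|z|,|\tilde z|\le\tfrac34).\tag{6}
$$

A *chart* is a composition of polynomially many polynomial maps $\mathbb D^n\to\mathbb D^n$, each with rational coefficients, bounded degree, and Jacobian of norm at most one. A chart $\phi$ *captures* $z^*$ if $z^*=\phi(u^*)$ for some $u^*\in[-\frac12,\frac12]^n$. We use two kinds of charts.

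**Zooming.** For a power of two $\rho\le\frac18$, a real point $c$ with $|c-z^*|\le\rho/2$ takes $n\log_2(1/\rho)+O(n)$ advice bits. The chart $u\mapsto c+\rho u$ captures $z^*$. By (6), $|E-E(z^*)|\le6\rho$ on its image.

**Straightening.** Variables determined by well-conditioned equations can be refined far beyond the precision of the advice. Let $P$ be a system with $n'\le n$ components. Split $z=(z',z'')$ with $z'\in\mathbb C^{n'}$, and let $\partial',\partial''$ denote the corresponding blocks of a Jacobian. Either block may be empty.

**Lemma 2.** *Fix an integer $\Delta\ge1$. Let $\kappa\ge1$, $\rho\le\frac14$ and $\mu$ be powers of two with*

$$
|\partial'P(z^*)^{-1}|\le\kappa,\qquad\rho^\Delta\le\mu\le2^{-11}/\kappa,\qquad|P(z^*)|\le\mu^2 .
$$

*With $n\log_2(\kappa^2/\rho)+O(n)$ advice bits, one can compute in polynomial time a rational matrix $M$ and a chart*

$$
\phi(u)=(\hat\gamma(u'')+\mu u',\ c''+\hat\rho u'')
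$$

*that captures $z^*=\phi(u^*)$, with $\|\phi\|\le\frac34$ and $\|\partial\phi\|\le\frac18$. Moreover, $P^+=M(P\circ\phi)/(2\mu)$ is a system, and*

$$
|\partial'P^+(u^*)^{-1}|\le4,\qquad|P^+(u^*)|\le(\kappa/\mu)\,|P(z^*)|.
$$

The procedure of order one is a zoom. The procedure of order $q\ge2$ repeats the following round and ends with a zoom. Its parameters are $\lambda_0=\rho^N$, $\tau=\lambda_0^{q-1}$ and $\mu=\lambda_0^q$, with $\rho$ and $N$ chosen in Appendix A.4. Initially $P$ is empty and $\kappa=4$.

> **Deflation Round**
>
> - **Step 1 (Straighten).** Apply Lemma 2 with $\Delta=qN$. Put $F=E\circ\phi$, and let $E^\flat(u'')$ list the entries of $\partial''F(0,u'')$. One advice bit tells whether $|E^\flat({u^*}'')|\le\tau/2$.
> - **Step 2a (Flat round).** If so, apply the procedure of order $q-1$ to $E^\flat$ with parameter $\lambda_0$, obtaining a chart $\psi$. Put $\chi(u)=(u',\psi(u''))$. Replace $E$ by $(\rho/\mu)F\circ\chi$, $P$ by $P^+\circ\chi$, and $\kappa$ by $4$.
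> - **Step 2b (Pivot round).** Otherwise the advice names an entry $\partial F_j/\partial u_i$ that exceeds $\tau/2$ in absolute value. Replace $E$ by $F$, $P$ by $(P^+,F_j)$, and $\kappa$ by $2^8/\tau$. Move $u_i$ into the first block.

After each round, the hidden point is replaced by its preimage. Pivot rounds are expensive, but there are at most $n$ of them, whatever the accuracy. This is why no conditioning assumption is needed.

**Proposition 2.** *Fix integers $q\ge1$ and $c_0\ge0$, and $\varepsilon\in(0,1]$. Let $n\le d$, and let $E$ be a system on $\mathbb D^n$ with at most $d^{c_0}$ components. Let $\lambda\le\frac12$ be a power of two with $|E(z^*)|\le\lambda^q/2$. With*

$$
(1+\varepsilon)\,d\log_2(1/\lambda)+O(d^q\log2d)
$$

*advice bits, and in time polynomial in $d$ and $\log(1/\lambda)$, one can compute a chart $\phi$ that captures $z^*$ and satisfies $\|\partial\phi\|\le\lambda$ and $\|E\circ\phi\|\le\lambda^q$.*

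### 2.5 Alternative Approximations

Earlier formulations approximate the objective at every point. Fix $y$. Call a mixed-integer convex set, with $(x,\theta)$ among its variables, a *uniform $\delta$-approximation* if:

- all its points satisfy $\theta\le f(y,x)+\delta$;
- every feasible $x$ extends to one of its points with $\theta\ge f(y,x)-\delta$.

Lemma 2 of Pham et al. (2022) shows that their program is of this kind. The next benchmark is a direct application of the midpoint argument of Lubin et al. (2022).

**Proposition 3.** *Let $f(\mathbf 1,x)=\sum_ie^{x_i}/(m+\sum_ie^{x_i})$ on $[0,1]^m$, and let $0<\delta\le\frac14$. Every uniform $\delta$-approximation, of any size, has at least $(\frac m2-1)\log_2(1/\delta)-8m$ integer variables.*

For $m\ge3$, uniform approximations with $m\log_2K+O(m)$ integer variables therefore have error $\Omega(K^{-2m/(m-2)})$, already for a single logit ratio. Our programs escape this bound because they do not have to represent every feasible $x$.

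## 3 Performance Guarantees

Since Lemma 1 is exact, the only error in (MICP) is the Taylor remainder. Put

$$
\mathcal E_K=\sum_{t\in[T]}R_t(\beta_t/K)^s .
$$

**Lemma 3.** *Under Assumption 1, $|f(y,\xi+w)-p(w)|\le\mathcal E_K$ on every cell.*

**Theorem 1.** *Let Assumption 1 hold with $s\le4$. Take an optimal solution of (MICP), with value $\hat\theta$, and put $\hat x=\hat\xi+\hat w$. Then $(\hat y,\hat x)\in\mathcal Z$, $|\hat\theta-f^*|\le\mathcal E_K$, and*

$$
f^*-f(\hat y,\hat x)\le2\sum_{t\in[T]}R_t\left(\frac{\beta_t}{K}\right)^s .
$$

Under Assumption 1 alone, no method that inspects each function at $K$ points has a better exponent, because a bump of height $\Theta(K^{-s})$ can be hidden between the points (Nemirovski and Yudin, 1983). So such a method needs smoothness beyond Lipschitz continuity to improve the rate $1/K$.

For higher orders we assume analyticity.

**Assumption 2.** The input includes a rational $R>0$ and an integer $\beta\ge1$. For each $y$, the function $f(y,\cdot)$ is holomorphic near the set of complex points within maximum-norm distance $1/\beta$ of $[0,1]^m$. On that set $|f|\le R$, and $f$ can be evaluated at rational points in time polynomial in the input length, the length of the point, and the number of digits requested.

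**Theorem 2.** *Fix an integer $s\ge1$ and let Assumption 2 hold. Let $d\in[m]$ be such that some optimal $(y^*,x^*)$ has $x^*$ on a face of dimension at most $d$ of $\{x:(y^*,x)\in\mathcal Z\}$. The choice $d=m$ is always valid. For every $K\ge2$, one can construct, in time polynomial in the input length and $\log K$, a mixed-integer linear program with at most*

$$
(d+s)\log_2K+O_s\!\left(d^{s+1}\log2d+m\log(2\beta(m+r))\right)
$$

*binary variables and no other integer variables. Each of its optimal solutions contains a point $(\hat y,\hat x)\in\mathcal Z$ with*

$$
f^*-f(\hat y,\hat x)\le R/K^s .
$$

To compare the results, fix a target error $\delta$ and consider the coefficient of $\log_2(1/\delta)$ in the number of binary variables. It is at least $m/2-1$ for uniform approximations, $m/4$ in Theorem 1, and at most $m/s+1$ in Theorem 2.

Theorem 2 is a theoretical result. The degree of its polynomial size bound grows with $s$. For $d=m$, its count improves on Theorem 1 only when $\log K$ exceeds a polynomial in $m$.

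## 4 Applications

In the original units, both applications have $h_i^t(x_i)=\exp(\eta_{ti}x_i+\kappa_{ti})$ on $[l_i,u_i]$, with rational parameters. Put

$$
\bar\eta_t=\max_i|\eta_{ti}|(u_i-l_i),\qquad\beta=1+\lceil\max_t\bar\eta_t\rceil.
$$

After rescaling to $[0,1]$, we have $|(h_i^t)^{(j)}|\le\bar\eta_t^{\,j}h_i^t$.

On the complex set of Assumption 2, each $h_i^t$ has argument in $[-1,1]$. Since $b_t>0$ and $\cos1>\frac12$,

$$
|H_t|\ge\tfrac12\Big(b_t+\sum_iy_i|h_i^t|\Big).\tag{7}
$$

So the ratios are holomorphic there. They can be evaluated in polynomial time after scaling by the largest term of the denominator.

### 4.1 Joint Facility Location and Cost Optimization

Here $a_t=0$ and $g_i^t=Q_th_i^t$, where the segment shares $Q_t\ge0$ sum to one. Condition (1) holds with $R_t=Q_t$ and $\beta_t=\bar\eta_t$. By Theorem 1, (MICP) loses at most $2\max_t(\bar\eta_t/K)^4$ in market share. By (7), Assumption 2 holds with $R=2$.

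In Theorem 2 we may take $d=\min\{m,T\}$, under any linear constraints. To see this, choose an optimal solution on a face of least dimension. If that dimension exceeded $T$, some direction in the face would be orthogonal to all $T$ gradients $\nabla_xH_t$. Each $H_t$ is convex in $x$, so none decreases in that direction. Hence $f=\sum_tQ_t(1-b_t/H_t)$ does not decrease either, and we would reach an optimal solution on a smaller face.

Error $2/K^s$ therefore needs only $(T+s)\log_2K$ binary variables, plus a number independent of $K$.

### 4.2 Joint Assortment and Price Optimization

Here $a_t=0$, $b_t=1$ and $g_i^t(x_i)=x_ih_i^t(x_i)$, with $0\le l_i\le u_i\le\bar u$. After rescaling,

$$
|(g_i^t)^{(j)}|\le\bar u\,(\bar\eta_t^{\,j}+j\bar\eta_t^{\,j-1})\,h_i^t\le\bar u\,(1+\bar\eta_t)^jh_i^t .
$$

So (1) holds with $R_t=\bar u$ and $\beta_t=1+\bar\eta_t$, and (MICP) loses at most $2\bar u\sum_t((1+\bar\eta_t)/K)^4$ in revenue. On the complex set of Assumption 2, prices have modulus at most $2\bar u$. By (7), Theorem 2 applies with $R=4T\bar u$. Price sensitivities may differ across both products and segments.

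## 5 Conclusion

Second-order accuracy is a limit on approximating the objective of (SoR), but not on approximating its optimum. Modelling optimality conditions gives order four with an explicit convex formulation, and deflation gives every fixed order for analytic data. We leave open whether orders above four are possible with polynomial size and only $O(m+r)$ additional binary variables.

## References

- Ahmadi, A. A., and Zhang, J. (2022). Complexity aspects of local minima and related notions. *Advances in Mathematics*, 397.
- Awerbuch, B., and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74.
- Beach, B., Hildebrand, R., and Huchette, J. (2022). Compact mixed-integer programming formulations in quadratic optimization. *Journal of Global Optimization*, 84.
- Dym, N. (2020). Quasi branch and bound for smooth global optimization. arXiv preprint.
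- Fowkes, J. M., Gould, N. I. M., and Farmer, C. L. (2013). A branch and bound algorithm for the global optimization of Hessian Lipschitz continuous functions. *Journal of Global Optimization*, 56.
- Giannessi, F., and Tomasin, E. (1973). Nonconvex quadratic programs, linear complementarity problems, and integer linear programs. *5th Conference on Optimization Techniques*.
- Gromov, M. (1987). Entropy, homology and semialgebraic geometry. *Astérisque*, 145–146.
- Leykin, A., Verschelde, J., and Zhao, A. (2006). Newton's method with deflation for isolated singularities of polynomial systems. *Theoretical Computer Science*, 359.
- Lubin, M., Vielma, J. P., and Zadik, I. (2022). Mixed-integer convex representability. *Mathematics of Operations Research*, 47.
- McCormick, G. P. (1976). Computability of global solutions to factorable nonconvex programs: Part I. *Mathematical Programming*, 10.
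- Nemirovski, A., and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Pham, H. G., Duong, N. H., Mai, T., Ta, T. A., and Hà, M. H. (2022). Joint binary-continuous fractional programming: Solution methods and applications. arXiv:2211.02152.
- Pham, H. G., and Mai, T. (2026). Constrained pricing under finite mixtures of logit. arXiv:2602.08119.
- van de Geer, R., and den Boer, A. V. (2022). Price optimization under the finite-mixture logit model. *Management Science*, 68.
- Vielma, J. P., and Nemhauser, G. L. (2011). Modeling disjunctive constraints with a logarithmic number of binary variables and constraints. *Mathematical Programming*, 128.
- Xia, W., Vera, J. C., and Zuluaga, L. F. (2020). Globally solving nonconvex quadratic programs via linear integer programming techniques. *INFORMS Journal on Computing*, 32.
- Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43.
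- Yomdin, Y. (1987). Volume growth and entropy. *Israel Journal of Mathematics*, 57.
- Zhu, H., He, T., and Tawarmalani, M. (2026). Optimal pricing under logit-based choice model. arXiv:2611.37009.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Take a solution and put $S=W-ww^\top$, which is positive semidefinite by (2). By (5), $\langle\pi,Lw\rangle=\langle\pi,e\rangle$. The inner product of (3) with $w$ therefore gives

$$
\langle\pi,e\rangle=\langle p_1,w\rangle+\langle p_2,ww^\top\rangle+\tfrac12\langle p_3\cdot w,\,ww^\top+S\rangle .
$$

Substituting this into $\theta$ yields

$$
\theta=p(w)+\tfrac16\langle p_2+p_3\cdot w,\,S\rangle.\tag{8}
$$

For each $j$, (5) implies $L_jS=0$ or $Y_j=0$. Hence $\langle L^\top Y+Y^\top L,S\rangle=0$. By (4), the last term of (8) is nonpositive.

Now let $w$ be a maximizer. Let $J$ index a maximal linearly independent set of active rows, let $o$ be its indicator, and set $W=ww^\top$. Let $L_J^+$ be the pseudoinverse of $L_J$, and put $\Pi=L_J^+L_J$ and $Q=\nabla^2p(w)$.

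Small steps along $\ker L_J$ are feasible in both directions. Thus $\Pi\nabla p(w)=\nabla p(w)$ and $(I-\Pi)Q(I-\Pi)\preceq0$. Set

$$
\pi_J=(L_J^+)^\top\nabla p(w),\qquad Y_J=-(L_J^+)^\top Q\,(I-\Pi/2),
$$

and set the other rows to zero. Then (2), (3) and (5) hold, and the matrix in (4) equals $(I-\Pi)Q(I-\Pi)$. Equation (8) gives $\theta=p(w)$.

Finally, $\det(L_JL_J^\top)$ is a positive integer, and each singular value of $L_J$ is at most $m\bar L$. So $\|L_J^+\|_2\le(m\bar L)^m$, which gives the stated bound. ∎

### A.2 Proof of Proposition 1

The binary variables are $y$, $o$ and the digits of each $k_i$. Introduce continuous $\alpha_{il}\ge0$, for $0\le l<K$, with $\sum_l\alpha_{il}=1$. Require the $\alpha_i$-weighted average of the digit vectors of $0,\dots,K-1$ to equal the digit vector of $k_i$. Digit vectors are distinct vertices of a cube, so $\alpha_{il}$ is the indicator of $k_i=l$.

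Call a function $c$ of the binary variables *admissible* if, for any bounded continuous variable $v$, the product $cv$ can be represented exactly by linear constraints and bounded continuous variables.

- Variables forced to be $0$ or $1$ are admissible, by the inequalities of McCormick (1976).
- Linear combinations and products of admissible functions are admissible.
- If $c$ is admissible and positive, so is $1/c$, because $v'=v/c$ is equivalent to $cv'=v$.

A function of $\xi_i$ is a linear combination of the $\alpha_{il}$. Hence $e_j$, $G_t(y,\xi)$, $1/H_t(y,\xi)$, $y_i(g_i^t)^{(j)}(\xi_i)$ and $y_i(h_i^t)^{(j)}(\xi_i)$ are admissible, each at a cost of $O(mK)$ variables and constraints.

By the quotient rule, each coefficient of $p$ is a sum of $O(T)$ products of boundedly many such factors. The objective and (2)–(5) contain polynomially many terms. Each is an admissible function times a bounded variable or a constant, so it can be replaced by its linear representation. ∎

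### A.3 Proof of Lemma 2

Put $\rho_1=2^{-10}/\kappa$, $\rho_2=2^{-18}/\kappa^2$ and $\hat\rho=\rho\rho_2$. Then $\mu\le\rho_1/2$ and $\mu^2\le\rho_2$. The advice is a real point $c$ with $|c-z^*|\le\hat\rho/2$.

**The implicit function.** Let $J=\partial'P(z^*)$. By (6), $|\partial'P(z)-J|\le1/(8\kappa)$ whenever $|z-c|\le\rho_1$. Approximating $\partial'P(c)$ gives a rational $\hat J$ with $|\hat J-J|\le1/(8\kappa)$. For $M=\hat J^{-1}$ we obtain

$$
|M|\le2\kappa,\qquad|I-M\,\partial'P(z)|\le\tfrac12\quad\text{for }|z-c|\le\rho_1.\tag{9}
$$

Let $|z''-c''|\le\rho_2$. The map $z'\mapsto z'-MP(z',z'')$ is a $\frac12$-contraction on $|z'-c'|\le\rho_1$. It moves $c'$ by at most $2\kappa(\mu^2+8\rho_2)\le\rho_1/8$. It therefore has a fixed point $\gamma(z'')$ with $|\gamma(z'')-c'|\le\rho_1/4$. As a uniform limit of iterates, $\gamma$ is holomorphic and real at real points.

**The chart.** By Cauchy's estimate, the homogeneous part of degree $j$ of $u''\mapsto\gamma(c''+\hat\rho u'')-c'$ has norm at most $\rho^j\rho_1/4$. Let $\hat\gamma$ be the Taylor polynomial of degree $\Delta$ of $\gamma(c''+\hat\rho u'')$, rounded so that its values for $|u''|\le2$ change by at most $\mu/8$. Since $\rho^\Delta\le\mu$,

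$$
|\hat\gamma(u'')-\gamma(c''+\hat\rho u'')|\le\mu/4\qquad(|u''|\le1).\tag{10}
$$

Also $|\hat\gamma-c'|\le\rho_1$ for $|u''|\le2$, so $\|\partial\hat\gamma\|\le\rho_1$. Hence $\|\partial\phi\|\le\frac18$. By (10), $\|\phi-c\|\le\rho_1$, which gives $\|\phi\|\le\frac34$.

The contraction property gives

$$
|{z^*}'-\gamma({z^*}'')|\le2|MP(z^*)|\le4\kappa\mu^2\le\mu/4.
$$

Together with (10) and the choice of $c$, this shows that $\phi$ captures $z^*$.

**The new system.** The system $P$ vanishes on the graph of $\gamma$, so (9) and (10) give $\|M(P\circ\phi)\|\le\frac32\cdot\frac54\mu\le2\mu$. Thus $\|P^+\|\le1$. The two remaining bounds follow from (9) and the identity $\partial'P^+=\frac12M(\partial'P)\circ\phi$.

The contraction evaluates $\gamma$ to any precision in polynomial time. Its polynomially many derivatives of order at most $\Delta$ are obtained by finite differences, with errors controlled by Cauchy's estimates. ∎

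### A.4 Proof of Proposition 2

We use induction on $q$, for all $c_0$ and $\varepsilon$. For $q=1$, zoom by $\lambda/16$.

Let $q\ge2$ and $N=\lceil(4q+4)/\varepsilon\rceil$. Recursive calls use $c_0+1$ and $\varepsilon/2$. Choose a power of two $\rho$ with $\log_2(1/\rho)=\Theta(d^{q-2}\log2d)$. Take the constant large enough that:

- $\rho\le\min\{2^{-20},1/(9d)\}$;
- the additive advice terms of a flat round with $\kappa=4$, which total $O(d^{q-1}\log2d)$, are at most $d\log_2(1/\rho)$.

Both possible values of $\kappa$ then satisfy $\mu\le2^{-11}/\kappa$. Define $\ell$ by $\lambda=\lambda_0^\ell$. Run rounds until

$$
j_0=\max\{0,\ \lfloor(1-1/N)\ell\rfloor-4d-2\}
$$

flat rounds have occurred. We show that three invariants hold at the start of each round:

(a) $E$ and $P$ are systems;

(b) $|\partial'P(z^*)^{-1}|\le\kappa$;

(c) the *residual* $\max\{|E(z^*)|,|P(z^*)|\}$ is at most $\mu^2$.

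Given these, Lemma 2 applies in Step 1. By (6), $\|\partial'F\|\le4\mu$ and $\|\partial F\|\le\frac12$. In particular, $E^\flat$ is a system with at most $d^{c_0+1}$ components.

**Flat rounds.** By induction, $\psi$ captures ${u^*}''$, $\|\partial\psi\|\le\lambda_0$ and $\|E^\flat\circ\psi\|\le\tau$. If the second block is empty, the round is flat and no call is needed. The Jacobian of $F(0,\psi(\cdot))$ has norm at most $d\tau\lambda_0=d\mu$. Passing from $u^*$ to $(0,{u^*}'')$, then to $(0,\psi(u''))$, and then to $(u',\psi(u''))$, we obtain

$$
\|F\circ\chi\|\le\mu^2+2\mu+\tfrac32d\mu+4\mu\le9d\mu\le\mu/\rho .
$$

So (a) is preserved, and (b) holds with $\kappa=4$. The form of $\phi$ also gives $\|\partial(\phi\circ\chi)\|\le\lambda_0/8+\mu\le\lambda_0$.

**Pivot rounds.** Invariant (a) is immediate. The map $u''\mapsto F({u^*}',u'')-F(0,u'')$ has norm at most $2\mu$, so its Jacobian at ${u^*}''$ has norm at most $4\mu$. Hence the enlarged Jacobian block at $u^*$ is

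$$
\begin{pmatrix}J_{11}&J_{12}\\ J_{21}&J_{22}\end{pmatrix},\qquad|J_{11}^{-1}|\le4,\quad|J_{12}|\le4,\quad|J_{21}|\le4\mu,\quad|J_{22}|\ge\tfrac\tau2-4\mu .
$$

The scalar Schur complement has absolute value at least $\tau/2-68\mu\ge\tau/4$. For a right-hand side of norm one, block elimination gives a last coordinate of size at most $8/\tau$. The other coordinates have size at most $4(1+32/\tau)\le2^8/\tau$. This proves (b).

**Residuals.** Initially the residual is at most $\lambda^q=\mu^\ell$. A round multiplies it by at most $\kappa/\mu$. This factor is always at most $\mu^{-2}$, and it is at most $\mu^{-1-1/N}$ when $\kappa=4$.

Call a round *exceptional* if it is a pivot round or directly follows one. Each pivot round enlarges the first block, so there are at most $2d$ exceptional rounds. At the start of a round preceded by $j<j_0$ flat rounds, the residual is therefore at most

$$
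\mu^{\ell-j(1+1/N)-4d}\le\mu^2.
$$

This proves (c).

**Final zoom.** Let $E_0$ be the input system and $\Phi$ the composition of all charts so far. The current system is $(\rho/\mu)^{j_0}E_0\circ\Phi$, and $\|\partial\Phi\|\le\lambda_0^{j_0}$. Since $j_0\ge(1-1/N)\ell-4d-3$ and $\mu/\rho\le\mu^{1-1/N}$,

$$
(\mu/\rho)^{j_0}\le\mu^{(1-2/N)\ell-4d-3}.
$$

Zoom by $\mu^{\lceil2\ell/N\rceil+4d+4}$. The resulting chart $\phi$ satisfies $\|\partial\phi\|\le\lambda_0^\ell=\lambda$ and

$$
\|E_0\circ\phi\|\le\lambda^q/2+6\mu^{\ell+1}\le\lambda^q .
$$

**Advice.** Put $U=d\log_2(1/\lambda_0)=O(d^{q-1}\log2d)$. There are at most $\ell$ rounds that are not exceptional, and each costs at most $(1+\varepsilon/2+2/N)U$ bits. Each exceptional round costs $O(U)$ bits. The final zoom costs $2q\ell U/N+O(dU)$ bits. The total is at most $(1+\varepsilon)\ell U+O(dU)$, which is the claimed bound because $\ell U=d\log_2(1/\lambda)$.

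**Running time.** There are at most $\ell+d$ rounds. At all times, $E$ and $P$ are rational matrices of polynomial bit length applied to $E_0\circ\Phi$, where $\Phi$ is the current chart. So evaluating them takes one call to the oracle of $E_0$.

We store $\Phi$ as a list of maps and evaluate them in turn, rounding toward zero. The maps are 1-Lipschitz, so rounding errors only add. After the first step the image of $\Phi$ lies in $\frac34\mathbb D^n$, where (6) applies. Polynomial precision therefore suffices. The oracle for $E^\flat$ follows from the chain rule and finite differences of $E$. The recursion has fixed depth $q$, so the total time is polynomial. ∎

### A.5 Proof of Proposition 3

Put $S(x)=\frac1m\sum_ie^{x_i}\in[1,e]$. Then $f=S/(1+S)$, whose derivative in $S$ is at least $1/14$. Take a maximal subset of $[0,1]^m$ with pairwise Euclidean distances at least $16\sqrt{\delta m}$. A ball of radius $\varrho\sqrt m$ has volume at most $(5\varrho)^m$, so the subset has at least $(80\sqrt\delta)^{-m}$ points.

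Extend each of them to a point of the approximation with $\theta\ge f-\delta$. Classify the points by $\lfloor(S-1)/\delta\rfloor$ and by the parities of the $n_I$ integer variables. There are at most $2^{n_I+1}/\delta$ classes.

Suppose that distinct $x,\tilde x$ share a class, and let $\bar x$ be their midpoint. The midpoint of their extensions is feasible, so $f(\bar x)\ge\min\{f(x),f(\tilde x)\}-2\delta$. On the other hand, strong convexity gives

$$
S(\bar x)\le\frac{S(x)+S(\tilde x)}2-\frac{\|x-\tilde x\|_2^2}{8m}\le\min\{S(x),S(\tilde x)\}-31\delta .
$$

Since $31/14>2$, this is a contradiction. Hence $2^{n_I+1}/\delta\ge(80\sqrt\delta)^{-m}$, and taking logarithms gives the claim. ∎

### A.6 Proofs of Lemma 3 and Theorem 1

Restrict $G_t$, $H_t$ and $\varphi=G_t/H_t$ to a line through $\xi$ whose direction has maximum norm one. Leibniz's rule gives, almost everywhere,

$$
H_t\varphi^{(j)}=G_t^{(j)}-\sum_{l=1}^j\binom jlH_t^{(l)}\varphi^{(j-l)} .
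$$

By (1) and induction, $|\varphi^{(j)}|\le c_jR_t\beta_t^j$, where $c_0=1$ and $c_j=1+\sum_{l=1}^j\binom jlc_{j-l}$. Thus $(c_1,c_2,c_3,c_4)=(2,6,26,150)$, and $c_s\le s!\,2^s$ for $s\le4$. Since $|w|\le1/(2K)$, Taylor's formula with integral remainder bounds the error in ratio $t$ by $R_t(\beta_t/K)^s$. Summing over $t$ proves Lemma 3.

For the theorem, (2) gives $(\hat y,\hat x)\in\mathcal Z$. Apply the second part of Lemma 1 to a cell containing an optimal solution. With Lemma 3, this gives $\hat\theta\ge f^*-\mathcal E_K$. The first part of Lemma 1, again with Lemma 3, gives

$$
\hat\theta\le f(\hat y,\hat x)+\mathcal E_K\le f^*+\mathcal E_K.
$$

Both claims follow. ∎

### A.7 Proof of Theorem 2

Let $\lambda$ be the largest power of two for which $\zeta:=\lambda^{s+1}\le1/(8\beta K^s)$. By Cauchy's estimate, $f(y,\cdot)$ is $R\beta$-Lipschitz on $[0,1]^m$. We first describe an algorithm that, given $y=y^*$ and suitable advice, approximates a nearly optimal feasible point.

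**Step 1: The face.** Let $\sigma_j(x)$, $j\in[\nu]$, be the slacks of the inequalities defining $\{x:(y,x)\in\mathcal Z\}$. The advice names at most $m$ inequalities whose tightness defines a face $\mathcal F\ni x^*$ of dimension $n\le d$. If $n=0$, we recover $x^*$ directly. Assume $n\ge1$.

By linear programming, compute $\bar\sigma_j=\max_{\mathcal F}\sigma_j$ and a maximizer for each $j$. Let $x^0$ be the average of these maximizers, and put $\mathcal J=\{j:\bar\sigma_j>0\}$. The affine hull of $\mathcal F$ is given by $\sigma_j=0$ for $j\notin\mathcal J$. The point $x^\dagger=(1-\zeta)x^*+\zeta x^0$ satisfies

$$
f(y,x^\dagger)\ge f^*-R\beta\zeta,\qquad\zeta/\nu\le\sigma_j(x^\dagger)/\bar\sigma_j\le1\quad(j\in\mathcal J).
$$

**Step 2: Removing the constraints.** On the direction space of $\mathcal F$, consider the linear forms

$$
\Lambda_j(v)=\frac{\sigma_j(x^\dagger+v)}{\sigma_j(x^\dagger)}-1,\qquad j\in\mathcal J.
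$$

They span the dual space because $\mathcal F$ is bounded. Choose $n$ of them, with indices $j_1,\dots,j_n$, that maximize the absolute determinant. By Cramer's rule, every $\Lambda_j$ is a combination of these with coefficients in $[-1,1]$. This is the barycentric spanner of Awerbuch and Kleinberg (2008).

Put $\omega=1/(8n\beta)$. The advice gives the indices $j_l$ and numbers $\tilde\sigma_l$ with $|\sigma_{j_l}(x^\dagger)/\tilde\sigma_l-1|\le\omega/2$. Each $\tilde\sigma_l/\bar\sigma_{j_l}$ is sent in floating point, using $O(\log(2n\beta)+\log\log(2\nu/\zeta))$ bits.

Define an affine parametrization $X$ of the hull of $\mathcal F$ by

$$
\sigma_{j_l}(X(z))=\tilde\sigma_l(1+\omega z_l),\qquad l\in[n],
$$

and extend it to complex $z$. Then $x^\dagger=X(z^*)$ for a real $z^*$ with $|z^*|\le\frac12$. For $z\in\mathbb D^n$ we have $|\Lambda_{j_l}(X(z)-x^\dagger)|\le2\omega$. Hence

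$$
|\Lambda_j(X(z)-x^\dagger)|\le1/(4\beta)\qquad(j\in\mathcal J).
$$

So $X(z)$ is feasible for every real $z\in\mathbb D^n$. Applying the same bound to the inequalities $x_i\ge0$ gives $|X(z)-x^\dagger|\le1/(4\beta)$ on all of $\mathbb D^n$. A coordinate whose inequality is outside $\mathcal J$ is identically zero.

**Step 3: Deflation.** The advice gives the number $\tilde f$ obtained by rounding $f(y,x^\dagger)$ toward zero to a multiple of $R\zeta$. This takes $\log_2(1/\zeta)+O(1)$ bits. Then

$$
E(z)=\frac{f(y,X(z))-\tilde f}{2R}
$$

is a system with $|E(z^*)|\le\zeta/2$. Apply Proposition 2 with $q=s+1$ and $\varepsilon=1/(2s)$. The point $\bar x=X(\phi(0))$ is feasible, and

$$
f(y,\bar x)\ge\tilde f-2R\zeta\ge f^*-4R\beta\zeta .
$$

The algorithm outputs a dyadic $\tilde x\in[0,1]^m$ within $\zeta$ of $\bar x$.

**Step 4: Counting the advice.** Proposition 2 uses

$$
\Big(\frac1s-\frac1{2s(s+1)}\Big)d\log_2\frac1\zeta+O_s(d^{s+1}\log2d)
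$$

bits. The subtracted term absorbs the $O(d\log\log(2/\zeta))$ bits of Step 2, up to $O_s(d)$. The rest of Steps 1 and 2 takes $O(m\log(\beta\nu))$ bits. Since $\log_2(1/\zeta)=s\log_2K+O_s(\log2\beta)$, adding the bits of $\tilde f$ and the $m$ variables $y$ gives the stated count.

**Step 5: The linear program.** Pad the advice to a fixed length, and stop the algorithm at its polynomial time bound. If it has not produced a point of $[0,1]^m$, set $\tilde x=0$. In every case, compute a dyadic $\tilde\theta$ with $|\tilde\theta-f(y,\tilde x)|\le R\zeta$.

This computation can be converted in polynomial time into a Boolean circuit whose inputs are $y$ and the advice. We use the standard linear encoding of circuits (see Yannakakis, 1991). The inputs are binary variables. Each gate has a continuous variable $v$, constrained as follows:

- for NOT, $v=1-v_1$;
- for AND, $0\le v\le v_1$, $v\le v_2$ and $v\ge v_1+v_2-1$.

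By induction along the circuit, binary inputs force every gate to its Boolean value. So $\tilde x$ and $\tilde\theta$ are linear functions of the variables. The program is

$$
\max\ \tilde\theta\quad\text{s.t. the gate constraints},\quad(y,x)\in\mathcal Z,\quad|x-\tilde x|\le\zeta .
$$

Every feasible solution satisfies $|\tilde\theta-f(y,x)|\le2R\beta\zeta$.The input $y^*$ with the advice above and $x=\bar x$ is feasible, where $\bar x=x^*$ if $n=0$. So the optimal value is at least $f^*-6R\beta\zeta$. Every optimal solution therefore satisfies

$$
f(\hat y,\hat x)\ge f^*-8R\beta\zeta\ge f^*-R/K^s .\qquad∎
$$
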